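# MINIMAX LIMITS ON THE NUMBER OF DESIGN TIME POINTS FOR RANK-TRACKING PROBABILITIES WITH UNRESTRICTED MARGINS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how the attainable accuracy for a quantile-based rank-tracking probability (RTP) depends on the number $K\ge n^{1/6}$ of design time points. Each of $n$ subjects is observed at a fixed number of randomly chosen points, the margins are arbitrary continuous distributions, and the copula has a second-order expansion in time. Copula parameters range over compact intervals starting at independence. With a known Frank, Clayton or Gaussian family, uniformly consistent estimation is possible if and only if $K=o(n^{3/2})$. For almost all quantile levels, the threshold falls to $n^{4/3}$ when the family must be selected from Frank, Clayton and Gumbel, and to $n^{5/4}$ when the Gaussian family is also a candidate. In each case we find the minimax root mean squared error up to constants. It is of order $n^{-1/3}$ exactly when $K=O(n)$. With no copula model and $K\le n/\log^3n$, it is of order $n^{-1/3}+\{K/(n\log n)\}^{1/2}$.

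*Key words and phrases:* Copula selection, dynamic copula, incidental parameters, minimax lower bound, random graph, rank-tracking probability.

## 1. Introduction

Longitudinal studies often ask whether subjects who rank high on a risk factor continue to do so as they age. Wu and Tian (2013) measured this persistence by the rank-tracking probability (RTP) and estimated it by unstructured kernel smoothing. Zhang, Wu and Wu (2024), hereafter ZWW, instead fit a Frank, Clayton or Gumbel copula at each pair of design time points and smooth the fitted probabilities. Their bias and variance formulas give a root mean squared error of order $n^{-1/3}$ for $n$ subjects.

Their motivation is that few subjects are seen at both members of a given pair of time points. In their blood pressure data the recorded ages are so numerous that they must first be binned. Yet their quantile-based estimator uses only ranks within time points. It is thus unaffected by monotone distortions that change from one time point to the next, a protection that binning gives up. With $K$ time points and randomly placed visits, their theory for the raw estimators requires $K=o(n^{1/2})$. This leaves open how large $K$ can be for the best procedure, and how the answer depends on the copula model.

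For one sample with common margins, rank-based copula estimation is well understood (Genest, Ghoudi and Rivest (1995); Hoff, Niu and Wellner (2014)). Here the $K$ margins are incidental parameters in the sense of Neyman and Scott (1948), and a subject is ranked against different people at each visit. The closest rates that we know concern binomial mixtures. From $N$ units with $r$ trials each, the mixing distribution can be recovered with error of order $\max\{r^{-1},(r\log N)^{-1/2}\}$ over a range of $r$ (Tian, Kong and Valiant (2017); Vinayak et al. (2019)). Those lower bounds do not apply to ranks, which reveal the whole order in which subjects interleave.

We obtain matching upper and lower bounds, with three consequences. First, under ZWW's three candidate families, the rate $n^{-1/3}$ is optimal and remains attainable until $K$ is of order $n$. Second, without a copula model this rate is lost once $K\gg n^{1/3}\log n$, so a copula model can improve the rate as well as the constant. Third, selecting the family does not affect the rate when $K=O(n)$, but has a polynomial cost when $K$ grows faster by a power of $n$. For example, at $K=n^{4/3}$ a known family permits an error of order $n^{-1/9}$, whereas no procedure is uniformly consistent over the three families at ZWW's quantile levels. These conclusions concern unrestricted margins and rest on the assumptions in Section 3.5.

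Section 2 describes the design. Section 3 gives the estimators and the theorems, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Sampling Design and RTPs

### 2.1. Visits at design time points

Let $Y_1,\dots,Y_n$ be independent copies of a process $\{Y(t):t\in[0,1]\}$. The design time points are $t_{(k)}=k/K$, for $k=1,\dots,K$. Each subject is observed at a uniformly chosen subset of $m$ points, where $m\ge2$ is fixed. These subsets, which we call the design, are independent of each other and of the outcomes.

The expected number of subjects is $nm/K$ at one time point and of order $n/K^2$ at a pair of points. If $K/n\to\infty$, then with probability tending to one no two subjects share two points.

### 2.2. The quantile-based RTP

Suppose that $S_t(y)=P\{Y(t)>y\}$ is continuous in $y$. Put $U(t)=S_t\{Y(t)\}$, and let the copula $C_{s,t}$ be the distribution function of $(U(s),U(t))$. Fix $0<t_1<t_2<1$ and $\alpha_1,\alpha_2\in(0,1)$, and write $u_l=1-\alpha_l$. If $y_\alpha(t)$ is the $\alpha$ quantile of $Y(t)$, the target is

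$$RTP=P\{Y(t_2)>y_{\alpha_2}(t_2)\mid Y(t_1)>y_{\alpha_1}(t_1)\}=C_{t_1,t_2}(u_1,u_2)/u_1 .$$

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ free of $n$ and $K$, and $a\asymp b$ if also $b\lesssim a$.

## 3. Rank-based Estimation and Its Limits

### 3.1. Copula models

The Frank, Clayton and Gumbel copulas are, respectively,

$$-\frac1\theta\log\Big\{1+\frac{(e^{-\theta u}-1)(e^{-\theta v}-1)}{e^{-\theta}-1}\Big\},\qquad (u^{-\theta}+v^{-\theta}-1)^{-1/\theta},$$

$$\exp\big[-\{(-\log u)^{1+\theta}+(-\log v)^{1+\theta}\}^{1/(1+\theta)}\big].$$

We also use the Gaussian copula with correlation $\theta$. In each family $\theta$ ranges over a fixed interval $[0,\bar\theta]$ with $\bar\theta>0$, and $\bar\theta<1$ in the Gaussian case. The value $\theta=0$ gives $\Pi(u,v)=uv$. We compare four models:

- $\mathcal M_2$ is any one of these four families.
- $\mathcal M_3$ is the union of the Frank, Clayton and Gumbel families, the candidates of ZWW.
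- $\mathcal M_4$ is the union of all four families.
- $\mathcal M_\infty$ is the set of all copulas.

A finite subscript $q$ will turn out to be the number of other subjects with whom a subject must be compared to be informative. The corresponding effective sample size is

$$N_q=n\min(1,n/K)^q .$$

### 3.2. Smoothing estimators based on reference counts

Draw a Poisson variable $\nu$ with mean $n/4$. If $\nu>n/2$, estimate the RTP by zero. Otherwise, take one random visit from each of the first $\nu$ subjects as a *reference observation*. There are on average $r=n/(4K)$ of these per time point.

For each of the last $\lfloor n/2\rfloor$ subjects, choose a random ordered pair of distinct visits, at $t_{(j_i)}$ and $t_{(k_i)}$. Let $R_i$ and $R_i'$ count the reference observations at these two times that exceed the subject's outcomes. If the subject's values of $U$ are $u$ and $v$, the counts are independent Poisson variables with means $ru$ and $rv$, apart from the exponentially rare event $\nu>n/2$.

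Let $h\ge2/K$. Draw a uniform point of $[t_l-h/2,t_l+h/2]$ and round it randomly, without bias, to an adjacent design point. Call the resulting distribution $\pi_l$. It has mean $t_l$, is supported within $h$ of $t_l$, and gives each $t_{(k)}$ a mass $\pi_l(k)\le1/(Kh)$. For score functions $w_1$ and $w_2$, define

$$\widehat P(w_1,w_2)=\frac{K(K-1)}{\lfloor n/2\rfloor}\sum_i\pi_1(j_i)\pi_2(k_i)w_1(R_i)w_2(R_i').\tag{3.1}$$

Averaging an estimator over the auxiliary randomization cannot increase its mean squared error.

### 3.3. Estimation with a known or selected family

Let $\mu_a(C)=\int u^av\,dC(u,v)$. We estimate it by $\widehat\mu_a=\widehat P(w_1,w_2)$, with

$$w_1(R)=R(R-1)\cdots(R-a+1)/r^a,\qquad w_2(R)=R/r .$$

Under $\mathcal M_q$, take $h=2N_q^{-1/6}$, let $\widehat C$ minimize $\sum_{a=1}^{q-1}|\widehat\mu_a-\mu_a(C)|$ over $\mathcal M_q$, and set

$$\widehat{RTP}_q=\widehat C(u_1,u_2)/u_1.\tag{3.2}$$

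These moments are equivalent to L-comoments of the copula (Serfling and Xiao (2007)), which Brahimi, Chebana and Necir (2015) used for copula estimation. The following lemma shows that they determine the copula stably, even near independence, where the families meet.

**Lemma 1.** *For $q=2,3,4$ and all $C,C'\in\mathcal M_q$,*

$$\|C-C'\|_\infty\lesssim\sum_{a=1}^{q-1}|\mu_a(C)-\mu_a(C')| .$$

### 3.4. Estimation without a copula model

Let $X$ have density proportional to $\{\sin(x/4)/x\}^4$. Then $E|X|<\infty$, and the characteristic function $\chi$ of $X$ is continuously differentiable and vanishes outside $[-1,1]$. With $D=(r\log n/240)^{1/2}$, put

$$\widetilde w_l(R)=\frac12-\frac1{2\pi}\int_{-D}^D\chi(\omega/D)\,\frac{\operatorname{Im}\{e^{-i\omega u_l}(1+i\omega/r)^R\}}{\omega}\,d\omega\tag{3.3}$$

and $w_l(R)=\widetilde w_l(R)1_{[R\le2r]}$. The estimator $\widehat{RTP}_\infty$ is $\widehat P(w_1,w_2)/u_1$ with $h=2n^{-1/6}$, truncated to $[0,1]$.

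### 3.5. Minimax properties

Fix $L>0$ and disjoint intervals $I_l=[t_l-h_0,t_l+h_0]\subset(0,1)$. If $h>h_0$, the estimators above are set to zero. We use the following assumptions.

**C1.** Each $S_t(y)$ is continuous in $y$. The margins are otherwise unrestricted.

**C2.** For each $(u,v)$, there are numbers $b_1$ and $b_2$ such that, for all $(s,t)\in I_1\times I_2$,

$$|C_{s,t}(u,v)-C_{t_1,t_2}(u,v)-b_1(s-t_1)-b_2(t-t_2)|\le L\{(s-t_1)^2+(t-t_2)^2\}.$$

**C3.** The product $f_F(u_1)f_F(u_2)$ differs from both $f_C(u_1)f_C(u_2)$ and $f_N(u_1)f_N(u_2)$, where

$$f_F(u)=6u(1-u),\qquad f_C(u)=-4u\log u,\qquad f_N(u)=\sqrt2\exp[-\{\Phi^{-1}(u)\}^2/2].$$

Assumption C3 holds for almost all quantile levels. It holds at ZWW's choice $\alpha_1=\alpha_2=0.8$, where the three functions are approximately $0.96$, $1.29$ and $0.99$. Define

$$\mathcal R(\mathcal M)=\inf_T\sup\{E(T-RTP)^2\}^{1/2}.$$

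The infimum is over all estimators, whether or not they are based on ranks. The supremum is over all processes that satisfy C1–C2 and have $C_{t_1,t_2}\in\mathcal M$. In the theorems, $n$ is sufficiently large.

#### 3.5.1. Risk under a copula model

**Theorem 1.** *If $K\ge n^{1/6}$ and $q\in\{2,3,4\}$, then $\mathcal R(\mathcal M_q)\lesssim(1+N_q)^{-1/3}$, and (3.2) attains this bound.*

**Theorem 2.** *Let $K\ge n^{1/6}$. Suppose that $q=2$ and the family is Frank, Clayton or Gaussian, or that $q\in\{3,4\}$ and C3 holds. Then*

$$\mathcal R(\mathcal M_q)\gtrsim(1+N_q)^{-1/3}.$$

*If $\mathcal M_2$ is the Gumbel family, $\mathcal R(\mathcal M_2)$ is bounded away from zero whenever $N_2$ is bounded.*

In all these cases, uniform consistency is therefore possible exactly when $K=o(n^{1+1/q})$.

**Remark 1.** Link two subjects when they share a time point. When $K\gg n$, the expected number of linked groups of $q+1$ subjects is of order $N_q$, as for trees in a random graph (Erdős and Rényi (1960)). Three subjects suffice to estimate Spearman's rho, as in Hoeffding (1948). It takes four to detect the asymmetry of a Clayton or Gumbel copula, and five to separate a Frank copula from a Gaussian one.

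#### 3.5.2. Risk without a copula model

**Theorem 3.** *If $n^{1/6}\le K\le n/\log^3n$, then for all quantile levels*

$$\mathcal R(\mathcal M_\infty)\asymp n^{-1/3}+\Big(\frac K{n\log n}\Big)^{1/2},$$

*and $\widehat{RTP}_\infty$ attains this rate. The second term remains a lower bound if $C_{s,t}$ is the same for all $s\ne t$ and has a density between $3/4$ and $5/4$.*

Table 1. Consequences of Theorems 1–3, under their assumptions.

| Model | Rate $n^{-1/3}$ is attainable iff | Uniform consistency is possible iff |
|---|---|---|
| Known Frank, Clayton or Gaussian family | $K=O(n)$ | $K=o(n^{3/2})$ |
| Selection from Frank, Clayton, Gumbel | $K=O(n)$ | $K=o(n^{4/3})$ |
| Selection from these and Gaussian | $K=O(n)$ | $K=o(n^{5/4})$ |
| No model, for $K\le n/\log^3n$ | $K=O(n^{1/3}\log n)$ | always, in this range |

**Remark 2.** The proofs show that the lower bounds survive either one of two stronger requirements: that $C_{s,t}(u,v)$ have bounded second derivatives in $(s,t)$, or that $C_{s,t}$ belong to the model for all $s\ne t$. They also survive ZWW's assumption that $S_t(y)$ is twice continuously differentiable in $t$, with no bound on the derivatives. Indeed, any $K$ margins can be interpolated by a smooth partition of unity.

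## 4. Discussion

The number of subjects observed at a pair of time points does not limit copula-based estimation of an RTP. The limit comes from the number of small linked groups, and the candidate families determine how large those groups must be. Adding one familiar family to the candidates can make a solvable problem unsolvable.

If the margins are known to vary slowly, neighboring time points can be pooled, and our lower bounds need not apply. We have not determined the exact rate for the Gumbel family alone, for $\mathcal M_3$ and $\mathcal M_4$ when C3 fails, or for $\mathcal M_\infty$ when $K>n/\log^3n$. The estimators are designed to establish rates, and we have not studied their finite-sample performance.

## Supplementary Material

### S1. Proof of Lemma 1

For $(U,V)\sim C$ and a polynomial $\phi$, Hoeffding's identity gives

$$\operatorname{Cov}\{\phi(U),V\}=\iint\phi'(u)(C-\Pi)(u,v)\,du\,dv.\tag{S.1}$$

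Put $\rho=\mu_1-1/4=\iint(C-\Pi)$. In each family, $\partial_\theta C_\theta$ is bounded and is continuous in $\theta$. It is nonnegative because the families increase in concordance (Joe (2014, Chap. 4)). It is positive at $(1/2,1/2)$, where the four copulas equal

$$\frac14+\frac{\log\cosh(\theta/4)}\theta,\qquad(2^{1+\theta}-1)^{-1/\theta},\qquad2^{-2^{1/(1+\theta)}},\qquad\frac14+\frac{\arcsin\theta}{2\pi}.$$

Hence $\rho'(\theta)\asymp1$ on $[0,\bar\theta]$, which proves the lemma within a family.

To compare families, let $g(u)=E(V\mid U=u)$ and integrate by parts to obtain

$$\kappa:=E\{(6U^2-6U+1)V\}=\int_0^1u(1-u)(2u-1)g'(u)\,du,$$

$$\lambda:=E\{(20U^3-30U^2+12U-1)V\}=\int_0^1u(1-u)\{1-5u(1-u)\}g'(u)\,du.$$

The Frank and Gaussian copulas are invariant under $(U,V)\mapsto(1-U,1-V)$, so they have $\kappa=0$.

*Clayton: $-\kappa\gtrsim\theta$.* For $\theta>0$, each conditional quantile of $V$ has the form $u(u^\theta+c)^{-1/\theta}$ with $c>0$. Its derivative $c(u^\theta+c)^{-1-1/\theta}$ is strictly decreasing in $u$. So is $g'$, and thus $\kappa<0$. At $\theta=0$ we have $\partial_\theta C_\theta=uv\log u\log v$, and (S.1) gives $\kappa'(0)=-1/24$. Compactness gives the claim.

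*Gumbel: $\kappa\gtrsim\theta$.* Write $C(e^{-xw},e^{-x(1-w)})=e^{-xA(w)}$, where $A(w)=\{w^{1+\theta}+(1-w)^{1+\theta}\}^{1/(1+\theta)}$. By (S.1) and symmetry, $\kappa=6\iint(u+v-1)(C-\Pi)$. Integrating out $x$ gives

$$\kappa=12\int_0^{1/2}\{F(A(w),w)-F(1,w)\}\,dw,$$

where $F(A,w)=(1+A+w)^{-2}+(2+A-w)^{-2}-(1+A)^{-2}$. Put

$$\xi(w)=\frac{1-A(w)}w,\qquad s=2-wz,\qquad\Gamma(w,z)=\Big(\frac s{s+w}\Big)^3+\Big(\frac s{s+1-w}\Big)^3-1.$$

Then

$$\kappa=24\int_0^{1/2}\!\!\int_0^1\Gamma(w,z)\,1_{[z<\xi(w)]}\,ws^{-3}\,dz\,dw.\tag{S.2}$$

Give $(w,z)$ the density proportional to $ws^{-3}$ on this rectangle. Formula (S.2) also holds for the copula $\min(u,v)$, which has $\xi=1$ and $\kappa=0$. Thus $E\Gamma=0$, and $\kappa$ is a positive multiple of $\operatorname{Cov}(\Gamma,1_{[z<\xi(w)]})$.

We show that this covariance is positive by the usual association argument (Esary, Proschan and Walkup (1967)). Convexity of $A$ makes $\xi$ nonincreasing, and $0<\xi<1$ for $\theta>0$. The function $\Gamma$ increases in $s$ and, for fixed $s$, decreases in $w\le1/2$. Both factors in the covariance are therefore nonincreasing in $w$ and in $z$, and their covariance given $w$ is strictly positive. The density of $z$ given $w$, proportional to $(2-wz)^{-3}$, has an increasing likelihood ratio. Both conditional means are thus nonincreasing in $w$, so their covariance is nonnegative. Hence $\kappa>0$ for $\theta>0$.

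Finally, $\Gamma(w,0)\ge2(4/5)^3-1>0$, so

$$\kappa'(0)=3\int_0^{1/2}\Gamma(w,0)\{-w\log w-(1-w)\log(1-w)\}\,dw>0,$$

and compactness gives the claim.

*Gaussian: $\lambda\gtrsim\theta$.* The weight multiplying $g'$ in $\lambda$ integrates to zero. It is negative on an interval centered at $1/2$ and positive outside it. With $c=\theta/(2-\theta^2)^{1/2}$, we have $g(u)=\Phi\{c\Phi^{-1}(u)\}$, so

$$g'(u)/c=\exp[(1-c^2)\{\Phi^{-1}(u)\}^2/2].$$

This is strictly increasing in $|u-1/2|$. Hence $\lambda/c$ extends to a positive continuous function of $c\in[0,1)$, which gives the claim.

*Frank: $\lambda\le0$.* Let $Z$ and $Z'$ be independent standard logistic variables. Given $U=u$, the variable $V$ has the law of

$$-\theta^{-1}\log\{(e^{Z-\theta u}+e^{-\theta})/(e^{Z-\theta u}+1)\}.$$

Differentiation gives $g'(u)=P\{-\theta u<Z'-Z\le\theta(1-u)\}$. Since $Z'-Z$ is symmetric and unimodal, $g'$ is nonincreasing in $|u-1/2|$, so $\lambda\le0$.

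Now let $C$ and $C'$ lie in different families, with parameters $\theta$ and $\theta'$, and let $d$ be the sum in the lemma. Use $\kappa$ if one of the families is Clayton or Gumbel, and $\lambda$ otherwise. The bounds above show that one parameter, say $\theta$, is $O(d)$. Then $\theta'\lesssim\rho(C')\le\rho(C)+d\lesssim d$, and $\|C-C'\|_\infty\lesssim\theta+\theta'\lesssim d$. ∎

### S2. Proofs of the upper bounds

We may assume $h\le h_0$, since otherwise the asserted bounds are trivial. We may also assume an unlimited supply of reference subjects, which changes the mean squared error by at most $P(\nu>n/2)\le e^{-cn}$. The reference values of $U$ at the design points then form independent Poisson processes $R_k(u)$ of rate $r$.

Let $p_l(u)=Ew_l\{R_k(u)\}$, $C_{jk}=C_{t_{(j)},t_{(k)}}$ and $\bar C=\sum_{j,k}\pi_1(j)\pi_2(k)C_{jk}$. By C2,

$$E\widehat P=\int p_1(u)p_2(v)\,d\bar C,\qquad\|\bar C-C_{t_1,t_2}\|_\infty\le2Lh^2.\tag{S.3}$$

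Put $e_j(u)=w_1\{R_j(u)\}-p_1(u)$ and $e_k'(v)=w_2\{R_k(v)\}-p_2(v)$. Uniformly over the supports of $\pi_1$ and $\pi_2$, let

- $B_0$ bound $E\int w_1\{R_j(u)\}^2w_2\{R_k(v)\}^2dC_{jk}$;
- $B_1$ bound $E(\int e_jp_2\,dC_{jk})^2$ and $E(\int p_1e_k'\,dC_{jk})^2$;
- $B_2$ bound $E(\int e_je_k'\,dC_{jk})^2$.

Given the reference observations, the summands of (3.1) are independent, and the expected conditional variance of $\widehat P$ is $O\{B_0/(nh^2)\}$. Its centered conditional mean is

$$\sum_{j,k}\pi_1(j)\pi_2(k)\int(e_jp_2+p_1e_k'+e_je_k')\,dC_{jk}.$$

The three parts are sums of uncorrelated terms indexed by $j$, by $k$ and by $(j,k)$, respectively. Since $\sum_k\pi_l(k)^2\le1/(Kh)$,

$$\operatorname{Var}\widehat P\lesssim\frac{B_0}{nh^2}+\frac{B_1}{Kh}+\frac{B_2}{(Kh)^2}.\tag{S.4}$$

**Proof of Theorem 1.** For $a\le q-1$, the Poisson factorial moments give $p_1(u)=u^a$, $p_2(v)=v$, $Ee_j(u)^2\lesssim r^{-1}+r^{-a}$ and $Ee_k'(v)^2\le r^{-1}$. By independence of $R_j$ and $R_k$ and Jensen's inequality, we may take $B_i\lesssim r^{-i}(1+r^{-q})$ for $i=0,1,2$.

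By (S.1), $\mu_a$ is 1-Lipschitz in the supremum norm. Since $Kr=n/4$ and $n/(1+r^{-q})\asymp N_q$, (S.3) and (S.4) yield

$$E\{\widehat\mu_a-\mu_a(C_{t_1,t_2})\}^2\lesssim h^4+(N_qh^2)^{-1}\lesssim N_q^{-2/3}.$$

The definition of $\widehat C$ and Lemma 1 complete the proof. ∎

**Proof of the upper bound in Theorem 3.** Let $R$ be Poisson with mean $ru$. Then $E(1+i\omega/r)^R=e^{i\omega u}$, so Fourier inversion gives $E\widetilde w_l(R)=P(u+X/D\le u_l)$. Also

$$|\widetilde w_l(R)|\lesssim D(1+R/r)\exp\{RD^2/(2r^2)\},$$

so $E\widetilde w_l(R)^2$ is bounded by a power of $n$. Since $P(R>2r)\le e^{-r/3}$ and $r\gtrsim\log^3n$, truncation changes the mean by $O(1/n)$. The margins of $\bar C$ are uniform, so by (S.3) the bias is $O(D^{-1}+h^2)$, which has the required order.

For the variance, let $G=e^{8D^2/r}=n^{1/30}$. For $R\le2r$, write $(1+i\omega/r)^R=e^{i\omega R/r}g_R(\omega)$. The inequality $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$ shows that $|g_R|\le G$ on the complex disc $|\omega|\le2D$. By Cauchy's estimates, $\{g_R(\omega)-1\}/\omega$ is $O(G/D)$ on $[-D,D]$, with derivative $O(G/D^2)$.

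Put $x=R/r-u_l$. By (3.3),

$$w_l(R)=P(X\le-Dx)-\frac1{2\pi}\operatorname{Im}\int_{-D}^D\chi(\omega/D)\frac{g_R(\omega)-1}\omega e^{i\omega x}\,d\omega .$$

Markov's inequality and one integration by parts give

$$|w_l(R)-1_{[x\le0]}|\lesssim G\min\{1,(D|x|)^{-1}\},$$

and this holds trivially for $R>2r$. Apply Chebyshev's inequality to the event $|R/r-u|>|u-u_l|/2$. Since $D^2\ge r$ for large $n$,

$$|w_l|\lesssim G,\qquad E\{w_l(R)-1_{[u\le u_l]}\}^2\lesssim G^2\min[1,\{r(u-u_l)^2\}^{-1}].$$

Integration over $u$ gives $\int Ew_l^4\,du\lesssim1+G^4r^{-1/2}$. Minkowski's inequality gives $E(\int|e_j|\,du)^2\lesssim G^2r^{-1}\log^2n$, and likewise for $e_k'$. Each $C_{jk}$ has uniform margins, so we may take $B_0\lesssim1+G^4r^{-1/2}$ and $B_1,B_2\lesssim G^4r^{-1}\log^2n$. Then (S.4) gives

$$\operatorname{Var}\widehat P\lesssim n^{-2/3}+G^4r^{-1/2}n^{-2/3}+G^4n^{-5/6}\log^2n .$$

The middle term is at most $(r\log n)^{-1}+G^8n^{-4/3}\log n$. The total is therefore $O\{n^{-2/3}+(r\log n)^{-1}\}$. ∎

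### S3. Reduction to ranks

The next lemma adapts the Ramsey argument for comparison algorithms of Moran, Snir and Manber (1985). We write TV for total variation distance.

**Lemma 2.** *Consider two laws for $U(\cdot)$ with uniform margins, absolutely continuous finite-dimensional distributions, and RTP values that differ by $\Delta$. Let $Q_0$ and $Q_1$ be the corresponding joint laws of the design and the ranks within time points. For every estimator, the supremum of its mean squared error over these two laws and all continuous margins is at least $\Delta^2\{1-\mathrm{TV}(Q_0,Q_1)\}/4$.*

*Proof.* For a function of the design and the ranks, this is the standard two-point bound. Let $T$ be a general estimator, without loss of generality valued in $[0,1]$, and fix $\varepsilon>0$.

For an integer $B$, split each of the $nm$ sampled values as $BU=J+V$, with $J$ an integer and $V\in[0,1)$. Cell averages of a density converge to it in $L^1$. Hence, for large $B$, under both laws and every design, replacing the vector $V$ by an independent uniform vector changes the law of $(J,V)$ by at most $\varepsilon$ in TV. For large $B$, the coordinates of $J$ are also distinct with probability at least $1-\varepsilon$.

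For a design and an integer vector $x$, let $\bar T$ be the average of $T$ over the outcomes $-(x+V)$ with $V$ uniform, rounded to a multiple of $\varepsilon$. Color each set of $nm$ positive integers by the list of values of $\bar T$ over all designs and all arrangements of its elements. There are finitely many colors. By Ramsey's theorem, there is an infinite set whose $nm$-element subsets all have the same color.

Choose from this set numbers $x_{k,j}$ that increase in the lexicographic order of $(k,j)$, and put $Y(t_{(k)})=-(x_{k,J}+V)$. This is a strictly decreasing function of $U(t_{(k)})$ with a continuous distribution. When the coordinates of $J$ are distinct, $\bar T$ depends only on the design and the ranks. By Jensen's inequality, the mean squared error of $T$ is at least that of this rank statistic minus $O(\varepsilon)$, under both laws. Let $\varepsilon\to0$. ∎

### S4. Proof of Theorem 2

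*Step 1: the alternatives.* Let $h=h_0(1+N_q)^{-1/6}$ and $\delta=ch^2$, with $c$ small. By Section S1, each family has a member with $\rho=\delta$, and its parameter satisfies $\theta\asymp\delta$. Differentiating at $\theta=0$ shows that this member equals

$$uv+\delta f(u)f(v)+o(\delta),\tag{S.5}$$

with $f=f_F$, $f_C$ or $f_N$ in the Frank, Clayton or Gaussian family.

Each of these copulas is the bivariate law of an exchangeable process whose values are independent given one latent variable. For the Archimedean families this is the frailty construction of Marshall and Olkin (1988). For the Gaussian family it is the one-factor model. We compare the following pairs of processes:

- For $q=2$, independence and the given family.
- For $q=3$, Frank and Clayton.
- For $q=4$, Frank and Gaussian. Here the whole Frank process is replaced by $1-U(\cdot)$ with probability $1/2$. This preserves its bivariate law and makes it invariant under reflection.

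Let $W$ be the set of times within $h$ of $t_1$ or $t_2$. Choose $\psi:[0,1]\to[0,1]$ vanishing outside $W$, with $\psi(t_1)=\psi(t_2)=1$. Independently at each $t$, keep $U(t)$ with probability $\psi(t)$, and otherwise replace it by a fresh uniform variable. If $C$ is the original bivariate copula, then

$$C_{s,t}=\Pi+\psi(s)\psi(t)(C-\Pi),\qquad s\ne t.$$

Take either $\psi=1_W$ or a smooth $\psi$ with $|\psi'|\lesssim h^{-1}$ and $|\psi''|\lesssim h^{-2}$. These choices give the two versions in Remark 2. In both cases C2 holds for small $c$, because $\|C-\Pi\|_\infty\lesssim\delta$. By (S.5), and C3 when $q>2$, the two RTP values differ by $\Delta\gtrsim\delta$.

*Step 2: one subject.* Let $H$ denote Hellinger distance. We claim that, for $k\le m$, the $k$-variate law of each exchangeable process is within $O(\theta)$ of independence in $H$. The Frank density is $1+O(\theta)$ uniformly, by analyticity, and the Gaussian case is standard.

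For Clayton, put $x_i=-\log U_i$, $s=\sum_ix_i$ and $\Lambda(\theta)=\log\{1+\sum_i(e^{\theta x_i}-1)\}$. For $\theta\ge0$ and $j=1,2,3$, the $j$th derivative of $\Lambda$ is $O(s^j)$. The log density is therefore

$$\sum_{j<k}\log(1+j\theta)+(1+\theta)s-\Big(k+\frac1\theta\Big)\Lambda(\theta)=\theta\sum_{i<j}(1-x_i)(1-x_j)+O\{\theta^2(1+s)^3\}.$$

Under independence the $x_i$ are standard exponential, so the linear term has mean zero. The Kullback–Leibler divergence is thus $O(\theta^2)$, which proves the claim.

Random replacement cannot increase $H$. Given the design, a subject's two laws are consequently at squared distance $O(\delta^2)$. They are identical unless the subject has at least two visits in $W$.

*Step 3: small trees carry no information.* Form the bipartite graph that joins each subject to the time points it visits. Given the design, the ranks in different connected components are independent. Call a component *small* if it is a tree with at most $q$ subjects. We show that the ranks in a small component have the same law under both alternatives.

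At a time point with $d$ subjects, let $\sigma_{ij}=\operatorname{sign}(U_i-U_j)$. Every function of the ranks is a polynomial in these signs. Its degree can be taken to be at most $d-1$, a special case of Varchenko and Gel'fand (1987). To see this, use

$$\sigma_{ij}^2=1,\qquad\sigma_{ij}\sigma_{jk}+\sigma_{jk}\sigma_{ki}+\sigma_{ki}\sigma_{ij}=-1$$

until the last subject appears in at most one factor of each monomial, and then apply induction to the remaining factors.

A tree with $e$ subjects and $p$ time points has $em=e+p-1$ edges, so the sum of $d-1$ over its time points is $e-1$. It thus suffices to compare the means of monomials of degree at most $q-1$.

A single sign has mean zero, which settles $q=2$. A product of two signs involving four distinct subjects also has mean zero. Two signs involving the same two subjects must refer to the same time, because there is no cycle, so their product is constant. If they share exactly one subject and refer to times $s$ and $t$, the mean is

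$$\pm E[\{2U(s)-1\}\{2U(t)-1\}].$$

For $q=3,4$, this is $\pm1/3$ if $s=t$ and $\pm4\psi(s)\psi(t)\delta$ otherwise, under both alternatives. For $q=4$, products of three signs have mean zero by reflection invariance.

*Step 4: the other components are rare.* Given the visits of subject 1, we claim that its component fails to be small with probability $O\{(1+N_q)/n\}$. This is trivial if $K\le n$, so let $K>n$.

If the component has more than $q$ subjects, there is a list of $q$ further subjects, each sharing a point with subject 1 or with an earlier member of the list. This has probability $O\{(n/K)^q\}=O(N_q/n)$.

If the component has $e\le q$ subjects and a cycle, they visit at most $em-e$ distinct points. At least $e$ of their visits then repeat an earlier point. This has probability $O(n^{e-1}K^{-e})=O(1/n)$, and the claim follows.

Since $Kh\gtrsim1$, a subject has two or more visits in $W$ with probability $O(h^2)$. Squared Hellinger distance is subadditive over independent coordinates and does not increase on passing to ranks. Discarding the small components and averaging over the design, we obtain

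$$H^2(Q_0,Q_1)\lesssim\delta^2\cdot n\cdot h^2\cdot\frac{1+N_q}n=c^2h_0^6 .$$

For small $c$, this gives $\mathrm{TV}(Q_0,Q_1)\le1/2$. Lemma 2 yields $\mathcal R(\mathcal M_q)\gtrsim\delta\asymp(1+N_q)^{-1/3}$.

For the Gumbel family, the $k$-variate densities tend pointwise to one as $\theta\to0$. By Scheffé's lemma, the distance in Step 2 tends to zero. If $N_2$ is bounded, the same argument with a fixed small $\theta$ proves the last assertion. ∎

### S5. Proof of the lower bound in Theorem 3

The term $n^{-1/3}$ follows from Theorem 2 with $q=2$. For the other term, we hide the phase of a rapid oscillation under a slowly varying envelope. Alternatives of this kind were used for trace reconstruction by Rivkin, Valiant and Valiant (2025). We bound their distance by shifting a contour of integration.

*Step 1: the alternatives.* Fix a small $d>0$ and a smooth 1-periodic function $A_0$ with $0\le A_0\le1/4$ and $A_0(u_1)=1/4$. Require $A_0$ to vanish within $2d$ of the integers, and at $u_2$ if $u_2\ne u_1$. For constants $c_1,c_2\ge1$ chosen below, put

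$$\bar r=2nm/K,\qquad y=4\log n,\qquad M=\lceil c_1y\rceil,\qquad\Omega=2\pi\lceil c_2(\bar ry)^{1/2}\rceil,\qquad\eta=y/\Omega .$$

Because $\bar r\ge\log^3n$, we have $\eta\to0$, $\Omega/M\to\infty$ and $M\eta\lesssim1$, uniformly in $c_2$.

Let $A$ be the periodic convolution of $A_0$ with the probability kernel $a_M\cos^{2M}(\pi u)$, where $a_M\le2M+1$. It is a trigonometric polynomial of degree at most $M$, with $0\le A\le1/4$. Its first two derivatives are bounded uniformly in $M$, and $A\to A_0$ uniformly.

For complex $\zeta$ with $|\operatorname{Im}\zeta|\le\eta$, we have $|A'(\zeta)|\le e^{2\pi M\eta}\|A'\|_\infty\lesssim1$. If also $\operatorname{Re}\zeta$ is within $d$ of an integer, then, for $c_1$ and $n$ large,

$$|A(\zeta)|\le a_M\{\cos^2(\pi d)+\sinh^2(\pi\eta)\}^M\le e^{-2y}.\tag{S.6}$$

For a real phase $\varphi$, define

$$b_\varphi(u)=(1-2u)/4+A(u)\cos(\Omega u+\varphi).$$

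Then $|b_\varphi|\le1/2$, and $\int_0^1b_\varphi=0$ because $\Omega/(2\pi)$ is an integer exceeding $M$. Give each subject a fair random sign $Z$. Conditionally on $Z$, let the $U(t)$ be independent with density $1+Zb_\varphi$.

The margins are uniform. For all $s\ne t$, the copula has density $1+b_\varphi(u)b_\varphi(v)\in[3/4,5/4]$ and equals $uv+B_\varphi(u)B_\varphi(v)$, where

$$B_\varphi(u)=\int_0^ub_\varphi=\frac{u(1-u)}4+\frac{A(u)\sin(\Omega u+\varphi)}\Omega+O(\Omega^{-2}).$$

The two phases with $\sin(\Omega u_1+\varphi)=\pm1$ therefore give RTP values that differ by

$$\Delta\gtrsim\Omega^{-1}\asymp\{K/(n\log n)\}^{1/2}.$$

*Step 2: one time point.* Suppose that $k\le\bar r$ subjects visit a point, and reveal their signs as well as their ranks. Put $f_\pm=(1\pm b_\varphi)/2$. The probability of a specified ordering, with signs $z=(z_1,\dots,z_k)$ in that order, is

$$p_z(\varphi)=\int_{0<x_1<\dots<x_k<1}\prod_{j=1}^kf_{z_j}(x_j)\,dx .$$

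This is a trigonometric polynomial in $\varphi$, which we evaluate at $\varphi+iy$. The integrands are entire, so the iterated integral may be taken along any path from 0 to 1. We use

$$\gamma(x)=x-i\eta\min\{1,\,x/d,\,(1-x)/d\},\qquad0\le x\le1.$$

On $[d,1-d]$, the argument $\Omega\gamma(x)+\varphi+iy$ of the cosine is real, and $A\{\gamma(x)\}=A(x)+O(\eta)$. Elsewhere the cosine has modulus at most $e^y$, so by (S.6) the oscillating term has modulus at most $e^{-y}\le\eta$.

It follows that $F_\pm(x)=f_\pm\{\gamma(x)\}\gamma'(x)$ is within $O(\eta)$ of a real number in $[1/4,3/4]$. Hence $|F_\pm|\le\operatorname{Re}F_\pm+O(\eta^2)$. Since $F_++F_-=\gamma'$ integrates to one,

$$k!\sum_z|p_z(\varphi+iy)|\le\Big\{\int_0^1(|F_+|+|F_-|)\,dx\Big\}^k\le\exp\{O(\bar r\eta^2)\}\le e^{y/2}.$$

The last inequality holds for large $c_2$, because $\bar r\eta^2\le y/(2\pi c_2)^2$.

Let $\widehat p_z(j)$ be the Fourier coefficients of $p_z$. Those of $p_z(\cdot+iy)$ are $e^{-jy}\widehat p_z(j)$, and $|\widehat p_z(j)|=|\widehat p_z(-j)|$. Therefore $k!\sum_z|\widehat p_z(j)|\le e^{y/2-|j|y}$. For any two real phases,

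$$k!\sum_z|p_z(\varphi)-p_z(\varphi')|\le4\sum_{j\ge1}e^{y/2-jy}\lesssim n^{-2}.\tag{S.7}$$

*Step 3: all time points.* The design and the signs have the same law under both alternatives. Given them, the ranks at different time points are independent. For a fixed design, the total variation distance is thus at most the sum of the distances at the individual points, and (S.7) bounds each of these when the point has at most $\bar r$ subjects.

By Chernoff's bound, the probability that some point has more than $\bar r$ subjects is at most $Ke^{-nm/(3K)}$. Hence

$$\mathrm{TV}(Q_0,Q_1)\lesssim Kn^{-2}+Ke^{-nm/(3K)}\to0,$$

and Lemma 2 completes the proof. ∎
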